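# The heat equation with a spatial fractional load of order greater than two: uniqueness thresholds and the number of solutions

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

LOADED EQUATION, CAPUTO DERIVATIVE, SINGULAR VOLTERRA EQUATION, ZEROS OF THE MITTAG-LEFFLER FUNCTION, UNIQUENESS CLASS.

*Object.* We study the first boundary value problem for the heat equation on a half-line, loaded by a spatial Caputo derivative of order $\beta>2$ at a moving point $x=\gamma(t)$, $\gamma(0)=0$.

*Aim.* We determine when the load destroys uniqueness and how many solutions it creates.

*Methods.* The associated Volterra operator is factored into two operators with different length scales, and each factor is compared with a convolution.

*Results.*

- For every non-integer $\beta>2$ we prove solvability and find the dimension of the null space in a class of bounded classical solutions. The trajectories covered include all continuous nondecreasing $\gamma\sim ct^\omega$, $\omega>0$. Explicit resonant parameter values are excluded, the source must be admissible, and for $\beta<3$ a negative load coefficient requires a short time interval.
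- For such trajectories with $\gamma=o(\sqrt t)$, we find sharp exponential uniqueness classes.
- For integer $\beta\ge3$ and $\gamma=ct^\omega$, $\omega>1/2$, the null space is infinite-dimensional.

*Novelty.* Uniqueness can survive beyond the order of the differential part. It is lost at universal critical orders, which are determined by zeros of a Mittag-Leffler function.

## INTRODUCTION

A basic question about a loaded equation [2] is whether the load is a *weak* perturbation, which preserves unique solvability, or a *strong* one [3]. We consider it for the problem

$$u_t-u_{xx}+\lambda\,{}^cD^\beta_{0x}u\big|_{x=\gamma(t)}=f,\qquad u(x,0)=0,\quad u(0,t)=0,\tag{0.1}$$

where $x>0$, $0<t\le T$ and $\lambda\in\mathbb C\setminus\{0\}$.

For loads of order two, Dzhenaliev, Ramazanov and their coauthors obtained Noetherian problems whose index depends on $\lambda$ [4], [5]. Fractional orders below two are treated in the report [1] and in [6]; see also [7]. For a diffusion equation with a Riemann–Liouville load, [8] gives sufficient conditions for unique solvability and an example of non-uniqueness. Loads of integer order above that of the equation appear in [9].

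The conclusion of [1] points to fractional loads whose order exceeds that of the differential part. I know of no earlier uniqueness criterion or solution count for (0.1) in this range.

One might expect all such loads to be strong, but they are not. There are universal constants

$$1>a_1>a_2>\dots\to0,\qquad a_k\sim2\sqrt2\,\pi k\,e^{3\pi/4-2\pi k},$$

with the following property. Let $2<\beta<3$, $\operatorname{Re}\lambda\ge0$, and let $\gamma\sim ct^\omega$, $\omega>1/2$, be continuous and nondecreasing. Then (0.1) is uniquely solvable, in the class of Section 3.1, for

$$\beta<3-a_1\approx2.932.$$

For $3-a_k<\beta<3-a_{k+1}$, the homogeneous problem has exactly $2k$ independent solutions. These thresholds do not depend on $\lambda$, $c$ or $\omega$. On the line $\gamma=t$, the same pattern recurs in every interval $(n-1,n)$, $n\ge4$, for every $\lambda\neq0$. Thus fractional loads of arbitrarily high order can be weak, although on this line every integer order $n\ge3$ gives infinitely many independent solutions.

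Section 1 collects the tools. Section 2 constructs the constants $a_k$. Section 3 proves the main result, Theorem 3.1, and describes the uniqueness classes. Section 4 treats the limiting case of integer order.

We use two classical ideas: freezing coefficients, as in Levi's parametrix method, and Krein's index theory for half-line convolutions [10]. Comparison with a characteristic convolution equation is also the approach of [3]–[5]. Here that comparison cannot be applied directly, because the principal symbol vanishes at the origin and a second length scale appears.

## MAIN PART

## 1 Background on fractional operators and convolution equations

Let $I^\alpha$ be the Riemann–Liouville integral in $t$ with origin $0$, and let $I^0=1$. For $n-1<\beta<n$ and $a=n-\beta$, the Caputo derivative is

$${}^cD^\beta_{0x}u(x,t)=\frac1{\Gamma(a)}\int_0^x(x-y)^{a-1}\partial_y^nu(y,t)\,dy .$$

The integral may be improper at $y=0$. For $\beta=n$ the derivative is $\partial_x^nu$.

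We use the normalized Mittag-Leffler function

$$E(z)=a\int_0^1(1-y)^{a-1}e^{-zy}dy=\Gamma(1+a)\sum_{j\ge0}\frac{(-z)^j}{\Gamma(j+1+a)}.\tag{1.1}$$

Let $\mathcal H$ consist of the functions that are holomorphic near the closed sector $|\arg z|\le3\pi/8$, including its vertex, and satisfy $h(z)=h(\infty)+O(1/|z|)$ there. By Watson's lemma, $zE(z)=a+O(1/|z|)$ in this sector. Hence $E,\,zE\in\mathcal H$.

For $h\in\mathcal H$ and $\operatorname{Re}p\ge0$,

$$h(\sqrt p)=h(\infty)+\int_0^\infty k_h(\xi)e^{-p\xi}d\xi,\qquad |k_h(\xi)|\le C\min(\xi^{-1/2},\xi^{-3/2}),\tag{1.2}$$

with $k_h$ continuous. To see this, invert the Laplace transform along the rays $\arg p=\pm3\pi/4$. Subtracting $h(\infty)$ gives the first bound, and subtracting $h(0)$ gives the second.

For a positive continuous function $r(t)$, put

$$L_r[h]\phi(t)=h(\infty)\phi(t)+\int_0^t\frac1{r(t)^2}k_h\Big(\frac{t-\tau}{r(t)^2}\Big)\phi(\tau)\,d\tau .$$

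Define $\widetilde L_r[h]$ in the same way with $r(\tau)$ in place of $r(t)$. In operator products, a function stands for multiplication by that function. If $h,\,z^jh\in\mathcal H$, the convolution theorem, with $t$ or $\tau$ fixed, gives

$$L_r[z^jh]\,I^{j/2}=r^jL_r[h],\qquad I^{j/2}\widetilde L_r[z^jh]=\widetilde L_r[h]\,r^j.\tag{1.3}$$

Let $V\mu(x,t)$ and $W\mu(x,t)$ be the convolutions in $t$ with Laplace multipliers $(1-e^{-x\sqrt p})/p$ and $e^{-x\sqrt p}$. Suppose $\mu$ is bounded and continuous. Then $V\mu$ is the unique bounded solution of $v_t-v_{xx}=\mu(t)$ with zero data. The function $W\mu$ solves the heat equation, has boundary value $\mu$, and satisfies $|W\mu(x,t)|\le\sup_{(0,t]}|\mu|$.

The next lemma is a special case of Krein's theorem [10].

**Lemma 1.1.** Let $k\in L^1(0,\infty)$ and $k_0\ne0$. Suppose that $H(p)=k_0+\int_0^\infty k(\xi)e^{-p\xi}d\xi$ has no zeros on $\operatorname{Re}p=0$ and has $d$ zeros, counted with multiplicity, in $\operatorname{Re}p>0$. Consider the operator

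$$\phi\mapsto k_0\phi(s)+\int_0^\infty k(\xi)\phi(s-\xi)\,d\xi$$

on bounded continuous functions on $(-\infty,s_0]$. It has a $d$-dimensional null space and a right inverse whose norm is independent of $s_0$.

*Proof.* If $H(p_1)=0$, then $H(p)/(p-p_1)$ is the transform of the integrable function $-\int_\xi^\infty e^{p_1(\xi-\eta)}k(\eta)d\eta$. Therefore

$$H=H_0\prod_{j=1}^d\frac{p-p_j}{p+1},$$

where $H_0$ has the same form as $H$ and has no zeros in $\operatorname{Re}p\ge0$. By the Paley–Wiener theorem [11, Ch. 2], $1/H_0$ also has this form. So the operator with symbol $H_0$ is invertible.

The $j$-th factor sends $\phi$ to $Z'-p_jZ$, where $Z$ is the bounded solution of $Z'+Z=\phi$. For bounded $g$, all solutions of $Z'-p_jZ=g$ are bounded on $(-\infty,s_0]$. The one with $Z(s_0)=0$ satisfies $|Z|\le\sup|g|/\operatorname{Re}p_j$. Each factor thus has a one-dimensional null space and a right inverse bounded independently of $s_0$. ∎

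## 2 Zeros of the Mittag-Leffler function and the critical orders

The zeros of $E$ are, up to sign, zeros of an incomplete gamma function. Their simplicity is known, and their trajectories were studied numerically and asymptotically in [12]. We need to know how their arguments vary with $a$.

**Theorem 2.1.** For $0<a\le1$, the zeros of $E$ are simple and form conjugate pairs $z_k(a),\overline{z_k(a)}$, $k\ge1$, with $(2k-1)\pi<\operatorname{Im}z_k\le2k\pi$. As $a$ runs through $(0,1]$, the argument of $z_k(a)$ increases strictly from $0$ to $\pi/2$.

Define $a_k$ by $\arg z_k(a_k)=\pi/4$. Then $a_1>a_2>\cdots$ and $a_k\sim2\sqrt2\,\pi k\,e^{3\pi/4-2\pi k}$. The number of zeros of $E$ in $|\arg z|<\pi/4$ is $2\,\#\{k:a_k>a\}$.

*Proof.* By (1.1) there are no real zeros. For $\operatorname{Im}z>0$, using principal branches, put

$$S(a,z)=\int_0^\infty(s-z)^{a-1}e^{-s}ds .$$

The function $e^zS$ is the upper incomplete gamma function $\Gamma(a,-z)$. Hence

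$$\Gamma(a)-e^zS=a^{-1}(-z)^ae^zE(z),\qquad \partial_z(e^zS)=(-z)^{a-1}e^z .$$

So the zeros are simple and are the roots of

$$e^zS(a,z)=\Gamma(a).\tag{2.1}$$

Since $0\le\arg S\le(1-a)\pi$, the roots lie in the stated strips, which are separated from each other. In these strips $|S|\le1$, so $\operatorname{Re}z\ge\log\Gamma(a)$. Also $zE(z)\to a$ as $\operatorname{Re}z\to+\infty$ in each strip, locally uniformly in $a\in(0,1]$.

By the argument principle, the number of roots in each strip is independent of $a$. For $a=1$ the only one is $2k\pi i$. Moreover $\arg z_k(a)\to0$ as $a\to0$, since $\Gamma(a)\to\infty$.

Differentiating (2.1) along $z=z_k(a)$ gives

$$\frac{d\log z}{da}=\int_0^\infty(-z)^{-a}(s-z)^{a-1}\Big(\log(s-z)-\frac{\Gamma'(a)}{\Gamma(a)}\Big)e^{-s}ds .$$

Write $\arg(-z)=-\eta_0$ and $\arg(s-z)=-\eta$, so that $0<\eta<\eta_0<\pi$. The bracket equals $X-i\eta$ with $X>\log\pi>1$, because $\Gamma'(a)<0$. The integrand therefore has argument

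$$a\eta_0+(1-a)\eta-\arctan(\eta/X)\in(0,\pi).$$

Thus $d\arg z_k/da>0$, which proves the existence of $a_k$ and the counting formula.

At $a=a_k$ write $z_k=x_k(1+i)$. The integrand of $S$ now has argument in $(0,3\pi/4)$. Hence $2k\pi-3\pi/4<x_k<2k\pi$, and Jensen's inequality gives

$$x_k^{a_k-1}\ge|S|\ge\frac{\cos(3\pi/8)}{1+\sqrt2x_k}\ge\frac1{5x_k}.$$

It follows that $1/a_k\ge\Gamma(a_k)\ge e^{x_k}/(5x_k)$. As $x_k>5\pi/4$, this implies $x_k^{a_k}<2$, and so

$$\frac{e^{x_k}}{5x_k}\le\Gamma(a_k)\le\frac{2e^{x_k}}{x_k}.$$

Between $x_k$ and $x_{k+1}$ the function $e^x/x$ grows by a factor of at least $e^{5\pi/4}/2>10$. Thus $\Gamma(a_{k+1})>\Gamma(a_k)$, which means $a_{k+1}<a_k$.

Finally, $a_k\log x_k\to0$, so $-z_kS\to1$ by dominated convergence. Then (2.1) gives $x_k=2k\pi-3\pi/4+o(1)$ and $a_k\sim\sqrt2x_ke^{-x_k}$. ∎

**Remark 2.1.** Numerical solution of (2.1) gives $a_1\approx0.068$ and $a_2\approx0.0005$. The proofs do not use these values.

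## 3 Solvability of the boundary value problem with a load of non-integer order

### 3.1 Formulation of the problem

Let $n\ge3$ and $n-1<\beta<n$. Put

$$a=n-\beta,\qquad m=n-2,\qquad \rho=\frac{m-1}2,\qquad \kappa=\frac{(-1)^n\lambda}{\Gamma(1+a)} .$$

A *scale* is a positive continuous nondecreasing function $r$ on $(0,T]$ such that $r(\tau)/r(t)\to1$ when $t\to0$ and $\tau/t\to1$. It is *thin* if $r=o(\sqrt t)$.

Throughout this section, $\gamma$ is a scale with $\gamma(0+)=0$. No differentiability of $\gamma$ is required. If $n=3$, we also assume

$$\lambda+\Gamma(3-\beta)\gamma(t)^{\beta-2}\ne0\qquad(0<t\le T).\tag{3.1}$$

This is automatic unless $\lambda<0$, and it always holds for small $T$.

Let $Q=(0,\infty)\times(0,T]$. A solution $u$ is *regular* if:

- $u$ is continuous in $\overline Q$;
- $u,\partial_xu,\dots,\partial_x^{n-1}u$ are bounded and continuous on $[0,\infty)\times(0,T]$;
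- $u_t$ and $\partial_x^nu$ are continuous in $Q$.

Integration by parts shows that the Caputo derivative of a regular solution exists and is continuous in $Q$.

A source $f$ is *admissible* if the problem without load has a regular solution $w$ such that $g(t)={}^cD^\beta_{0x}w(\gamma(t),t)$ satisfies

$$|g(t)|\le C\gamma(t)^a/\big(\gamma(t)+\sqrt t\big).\tag{3.2}$$

The bound holds whenever $\partial_x^nw$ is bounded. In particular, smooth sources with compact support in $Q$ are admissible.

The answer depends on the two lengths $\gamma$ and $\ell=\gamma^{a/m}$. Note that $\gamma=o(\ell)$. When the limits exist in $[0,\infty]$, put

$$c_1=\lim_{t\to0}\frac{\gamma(t)}{\sqrt t},\qquad c_2=\lim_{t\to0}\frac{\ell(t)}{\sqrt t}.$$

Set $d_i=0$ if $c_i=\infty$. Otherwise let $d_i$ be the number of zeros, with multiplicity, specified in the table.

| Number | Case | Function | Region |
|---|---|---|---|
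| $d_1$ | $c_1=0$ | $E(z)$ | $\lvert\arg z\rvert<\pi/4$ |
| $d_1$ | $0<c_1<\infty$ | $\Phi(\nu)=\sum_{j\ge0}\dfrac{(-c_1)^j}{\Gamma(j+1+a)\Gamma(\nu+\frac{1-j}2)}$ | $\operatorname{Re}\nu>0$ |
| $d_2$ | $c_2=0$ | $1-\kappa z^m$ | $\lvert\arg z\rvert<\pi/4$ |
| $d_2$ | $0<c_2<\infty$ | $\dfrac{\Gamma(\nu+\frac12)}{\Gamma(\nu+\frac{m+1}2)}-\kappa c_2^m$ | $\operatorname{Re}\nu>0$ |

The problem is *nonresonant* if the applicable functions have no zeros on the boundaries of their regions. For $c_1=0$, the condition on $E$ says that $a\notin\{a_k\}$, and $d_1=2\,\#\{k:a_k>a\}$.

If $\gamma\sim ct^\omega$ with $c,\omega>0$, both limits exist. The limit $c_1$ passes from $\infty$ to $0$ at $\omega=1/2$, and $c_2$ does so at $\omega=m/(2a)$.

### 3.2 Passage to a Volterra integral equation

**Lemma 3.1.** The formula $u=w-\lambda VI^\rho\chi$ is a bijection between the regular solutions of (0.1) and the bounded continuous solutions on $(0,T]$ of

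$$\mathcal A\chi:=\ell^{-m}I^\rho\chi-\kappa\gamma^{-1}L_\gamma[zE]\chi=\gamma^{-a}g.\tag{3.3}$$

Every bounded continuous solution of (3.3) on $(0,\delta]$ extends uniquely to $(0,T]$.

*Proof.* Let $u$ be regular, and put $v=u-w$ and $\mu(t)={}^cD^\beta_{0x}u(\gamma(t),t)$. Integrate $v_t=v_{xx}-\lambda\mu$ over a time interval and let $x\to0$. This gives $v_{xx}(0,t)=\lambda\mu(t)$. Hence $\mu$ is bounded, $v=-\lambda V\mu$, and $v_{xx}=\lambda W\mu$.

For $x>0$ we have $W\mu=I^\rho(-\partial_x)^{m-1}W\mu$. By regularity, $(-\partial_x)^{m-1}W\mu$ is bounded and has a continuous boundary value $\chi$. Letting $x\to0$ gives $\mu=I^\rho\chi$.

Conversely, let $\chi$ be bounded and continuous, and put $v=-\lambda VI^\rho\chi$. Then

$$\partial_x^jv=(-1)^j\lambda\,WI^{(n-1-j)/2}\chi\qquad(1\le j\le n-1).\tag{3.4}$$

So $v$ has the required regularity and determines $\chi$.

By (1.1), the part of the Caputo integral of $v$ over $(\varepsilon,x)$ equals

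$$\kappa(x-\varepsilon)^{a-1}L_{x-\varepsilon}[zE]\big(W\chi(\varepsilon,\cdot)\big).$$

Letting $\varepsilon\to0$ gives ${}^cD^\beta_{0x}v=\kappa x^{a-1}L_x[zE]\chi$. Thus the load of $w+v$ equals $I^\rho\chi$ exactly when (3.3) holds.

On $[\delta,T]$, equation (3.3) has a weakly singular kernel. The coefficient of $\chi(t)$ is $-\kappa a/\gamma$ if $n>3$, and $\gamma^{-a}-\kappa a/\gamma$ if $n=3$. It does not vanish, by (3.1) in the latter case. Successive approximations give the unique continuation. ∎

### 3.3 Behavior of the integral operators for small time

Put $\Theta(t)=\int_t^T\gamma(\tau)^{-2}d\tau$. For $\sigma\ge-3/4$ and $b\ge0$, let $X_{\sigma,b}$ be the space of continuous functions on $(0,\delta]$ with finite norm

$$\|\phi\|_{\sigma,b}=\sup t^{-\sigma}e^{b\Theta(t)}|\phi(t)|.$$

Write $X_\sigma=X_{\sigma,0}$.

In a given space, $K\equiv K'$ means that $\|K-K'\|\to0$ as $\delta\to0$. For a Volterra operator, the norm in $X_{\sigma,b}$ is at most the norm in $X_{\sigma'}$ if $\sigma'\le\sigma$. Indeed, apply the latter bound on $(0,t]$ and use that $t^{\sigma-\sigma'}e^{-b\Theta}$ is nondecreasing. So a relation $\equiv$ proved in $X_{-3/4}$ holds in all these spaces.

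A bounded Volterra operator $K$ has *type $d$* if, for all small $\delta$, its null space has dimension $d$ and it has a right inverse $K^+$ bounded uniformly in $\delta$. Types add under composition. They are preserved by $\equiv$, because $K+N=K(1+K^+N)$.

**Lemma 3.2.** Let $r$ be a thin scale and $h\in\mathcal H$.

(i) The operator $L_r[h]$ is bounded. For every scale $q$,
$$q^{-1}L_r[h]q\equiv q^{-1}\widetilde L_r[h]q\equiv L_r[h].$$

(ii) Let $h(\infty)\ne0$, and let either $b=0$ or $r=\gamma$. Suppose $h$ has $d$ zeros in $\{\operatorname{Re}z>0,\ \operatorname{Re}z^2>b\}$ and none on its boundary. Then $L_r[h]$ has type $d$ in $X_{\sigma,b}$.

(iii) Let $J=t^{-m/2}I^{m/2}$, or let $J=L_{r_1}[h_1]$, where $r_1$ is a thin scale, $r=o(r_1)$, $h_1\in\mathcal H$ and $h_1(\infty)=0$. Then $L_r[h]J\equiv h(0)J$.

*Proof.* (i) By (1.2) and monotonicity, all three kernels are bounded by $Cr(t)(t-\tau)^{-3/2}$. For fixed $M$,

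$$\int_{t-\tau>Mr(t)^2}\frac{r(t)}{(t-\tau)^{3/2}}\Big(\frac t\tau\Big)^{3/4}d\tau\le C\Big(M^{-1/2}+\frac{r(t)}{\sqrt t}\Big).\tag{3.5}$$

On the remaining interval, the ratios $\tau/t$, $r(\tau)/r(t)$ and $q(\tau)/q(t)$ tend uniformly to $1$. In the variable $\xi=(t-\tau)/r(t)^2\in(0,M)$, each kernel tends to $k_h(\xi)$ and is dominated by $C\xi^{-1/2}$. Let $t\to0$ and then $M\to\infty$.

(ii) Put $s(t)=-\int_t^Tr^{-2}d\tau$, so that $s(0+)=-\infty$. Let $K$ be the convolution in $s$ with symbol $h(\sqrt p)$. In the original variables its kernel is $k_h(s(t)-s(\tau))r(\tau)^{-2}$.

On $0<\xi<M$ this kernel has the same limit and majorant as in (i). Its remaining mass is $O(M^{-1/2})$, since $s(t)-s(\tau)\ge\xi$. Hence $t^{-\sigma}L_r[h]t^\sigma\equiv K$ in $X_0$, and therefore in $X_{0,b}$.

For $b=0$, apply Lemma 1.1. For $r=\gamma$, first conjugate by $e^{bs}$, which changes the symbol to $h(\sqrt{p+b})$.

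(iii) Let $\|\phi\|_{-3/4,0}\le1$. Uniformly in $\phi$ and in $0\le t-t'\le Mr(t)^2$,

$$J\phi(t')-J\phi(t)=o(t^{-3/4}).\tag{3.6}$$

For the first choice of $J$, use the variable $y=\tau/t$. The difference of the two kernels tends to zero in $L^1((0,1),y^{-3/4}dy)$, because $t'/t\to1$.

For the second choice, discard the tails using (3.5) with $r_1$, and use the variable $(t-\tau)/r_1(t)^2$. The two kernels differ by a translation tending to $0$ and a dilation tending to $1$. Both operations are continuous in $L^1$. This proves (3.6).

By (3.5) and (3.6),

$$L_r[h]J\phi(t)=\Big(h(\infty)+\int_0^Mk_h\Big)J\phi(t)+\big(O(M^{-1/2})+o(1)\big)t^{-3/4}.$$

The first bracket tends to $h(0)$ as $M\to\infty$. ∎

### 3.4 Separation of the two scales

In this subsection $c_1=0$. Lemma 3.2(ii) does not apply to (3.3), because $zE(z)$ vanishes at $z=0$. We remove this zero by a substitution. We treat two situations together:

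- **(A)** $b=0$, the limit $c_2$ exists, and the problem is nonresonant. Put $d=d_1+d_2$.
- **(B)** $b>0$ and $b\ne\operatorname{Re}z_k^2$ for all $k$. Put $d=2\,\#\{k:\operatorname{Re}z_k^2>b\}$.

Let $h_j(z)=z^{m-j}(1+z)^{-m}$ for $0\le j\le m$. Put $P=\widetilde L_\ell[h_0]$ in situation (A) with $c_2=0$, and $P=1$ otherwise. Define

$$\mathcal B=I^{1/2}P+P\gamma .$$

This operator is bounded from $X_{\sigma,b}$ to $X_{\sigma+1/2,b}$.

**Lemma 3.3.** For all $\sigma$ near $-1/2$, the operator $\mathcal{AB}$ has type $d$ in $X_{\sigma,b}$, and $\mathcal B$ is injective for small $\delta$. The same holds for all $\sigma\ge-3/4$, except possibly in situation (A) with $0<c_2<\infty$.

*Proof.* If $h,\,zh\in\mathcal H$, then (1.3) and Lemma 3.2(i) give

$$\gamma^{-1}L_\gamma[zh]\mathcal B=L_\gamma[h]P+(\gamma^{-1}L_\gamma[zh]\gamma)(\gamma^{-1}P\gamma)\equiv L_\gamma[(1+z)h]P.\tag{3.7}$$

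Next we find a simple operator $J\equiv\ell^{-m}I^\rho\mathcal B$. If $P=1$, then

$$\ell^{-m}I^\rho\mathcal B=\ell^{-m}I^{m/2}+\ell^{-m}I^{(m-1)/2}\gamma.\tag{3.8}$$

In situation (B), the inequality $\Theta(\tau)-\Theta(t)\ge(t-\tau)/\gamma(t)^2$ shows that $\gamma^{-2\alpha}I^\alpha$ is bounded in $X_{\sigma,b}$ for each $\alpha\geq0$. Both terms of (3.8) then have norm $O(\sup_{t\le\delta}(\gamma/\ell)^m)$. We take $J=0$.

In situation (A) with $c_2>0$, the second term has norm $O(\sup_{t\le\delta}\gamma/\sqrt t)$. We take $J=c_2^{-m}t^{-m/2}I^{m/2}$, which means $J=0$ if $c_2=\infty$.

In situation (A) with $c_2=0$, the scale $\ell$ is thin. For $1\le j\le m$, formula (1.3) and Lemma 3.2(i) give

$$\ell^{-j}I^{(j-1)/2}\mathcal B=\ell^{-j}\widetilde L_\ell[h_j]\ell^j+\ell^{-j}\widetilde L_\ell[h_{j-1}]\ell^j\,\frac\gamma\ell\equiv L_\ell[h_j].\tag{3.9}$$

We take $J=L_\ell[h_m]$.

Put $G=(1+z)E$, so that $G(0)=1$ and $G(\infty)=a$. By (3.7) and Lemma 3.2(iii), in every case

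$$\mathcal{AB}\equiv J-\kappa L_\gamma[G]P\equiv L_\gamma[G]\,(J-\kappa P).\tag{3.10}$$

By Lemma 3.2(ii), the first factor has type $d_1$ in situation (A) and type $d$ in situation (B). For the second factor there are three possibilities.

1. If $J=0$, it equals $-\kappa$ and has type $0$.
2. If $J=L_\ell[h_m]$, it is equivalent to $L_\ell[(1-\kappa z^m)/(1+z)^m]$, which has type $d_2$.
3. In the remaining case, conjugate by $t^\sigma$ and put $s=\log t$. The factor becomes a convolution with symbol
$$c_2^{-m}\frac{\Gamma(\nu+\frac12)}{\Gamma(\nu+\frac{m+1}2)}-\kappa,\qquad \nu=p+\sigma+\tfrac12 .$$
This symbol tends to $-\kappa$ at infinity. By nonresonance it has no zeros in a strip around $\operatorname{Re}\nu=0$. Lemma 1.1 gives type $d_2$ for $\sigma$ near $-1/2$.

To prove injectivity, take $h=1/(1+z)$ in (3.7):

$$\gamma^{-1}L_\gamma[z/(1+z)]\mathcal B\equiv P .$$

If $P=1$, this suffices. Otherwise $P\equiv L_\ell[h_0]$. Add the relations (3.9) with coefficients $\binom mj$ and use $\sum_{j=0}^m\binom mjh_j=1$. This produces a linear operator $\mathcal A_0$ with $\mathcal A_0\mathcal B\equiv1$. ∎

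We must also show that the substitution $\chi=\mathcal B\psi$ loses no solutions.

**Lemma 3.4.** For small $\delta$, the solutions of $\mathcal A\chi=0$ in $X_{0,b}$ form a space of dimension $d$.

*Proof.* Fix $\sigma<-1/2$ close to $-1/2$. By Lemma 3.3, $\mathcal{AB}$ has the same $d$-dimensional null space $\mathcal N$ in $X_{\sigma,b}$ and in $X_{-1/2,b}$. The space $\mathcal{BN}\subset X_{0,b}$ consists of solutions and has dimension $d$. We show that it contains every solution $\chi\in X_{0,b}$.

Choose a smooth $\theta$ equal to $1$ on $[0,1/2]$ and to $0$ on $[1,\infty)$. Put

$$\theta_\varepsilon(t)=\theta(t/\varepsilon),\qquad \Omega_\varepsilon(t)=\varepsilon^{-1/2}\min\{1,(\varepsilon/t)^{3/2}\}\sup_{(0,t]}|\chi| .$$

We claim that there is a continuous $\varphi_\varepsilon$, vanishing on $(0,\varepsilon/2]$, with

$$\theta_\varepsilon I^\rho\chi-I^\rho(\theta_\varepsilon\chi)=I^{\rho+1/2}\varphi_\varepsilon,\qquad|\varphi_\varepsilon|\le C\Omega_\varepsilon.\tag{3.11}$$

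If $\rho=0$, take $\varphi_\varepsilon=0$. If $\rho>0$, rescale to $\varepsilon=1$. The left side is then $\int_0^te_\tau(t-\tau)\chi(\tau)d\tau$, where

$$e_\tau(\xi)=\xi^{\rho-1}\big(\theta(\tau+\xi)-\theta(\tau)\big)/\Gamma(\rho).$$

This kernel vanishes for $\tau\ge1$ and for $\tau+\xi\le1/2$. It equals $\xi^\rho$ times a smooth function of $(\tau,\xi)$. Hence $e_\tau=I^{\rho+1/2}k_\tau$, where the Riemann–Liouville derivative $k_\tau=D^{\rho+1/2}e_\tau$ equals $\xi^{-1/2}$ times a smooth function.

For $\xi\ge2$ we have $|k_\tau(\xi)|\le C\xi^{-3/2}$. Indeed, $D^{\rho+1/2}\xi^{\rho-1}$ is a multiple of $\xi^{-3/2}$, while $\xi^{\rho-1}\theta(\tau+\xi)$ is supported in $[0,1]$ and contributes $O(\xi^{-\rho-3/2})$. So $\varphi_1(t)=\int_0^tk_\tau(t-\tau)\chi(\tau)d\tau$ satisfies (3.11).

Now put

$$\chi_\varepsilon=(1-\theta_\varepsilon)\chi-I^{1/2}\varphi_\varepsilon .$$

Then $I^\rho\chi_\varepsilon=(1-\theta_\varepsilon)I^\rho\chi$. Subtracting $(1-\theta_\varepsilon)\mathcal A\chi=0$ from $\mathcal A\chi_\varepsilon$, we obtain

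$$\mathcal A\chi_\varepsilon=\kappa\gamma^{-1}\big(L_\gamma[zE]\theta_\varepsilon-\theta_\varepsilon L_\gamma[zE]\big)\chi+\kappa L_\gamma[E]\varphi_\varepsilon .$$

By (1.2), the first term is bounded by

$$C\int_0^t(t-\tau)^{-3/2}|\theta_\varepsilon(\tau)-\theta_\varepsilon(t)|\,|\chi(\tau)|\,d\tau\le C\Omega_\varepsilon(t).$$

Moreover $\|\Omega_\varepsilon\|_{\sigma,b}\le\varepsilon^{-1/2-\sigma}\|\chi\|_{0,b}\to0$. Hence $\mathcal A\chi_\varepsilon\to0$ in $X_{\sigma,b}$, and $\chi_\varepsilon\to\chi$ pointwise.

On $[\varepsilon/2,\delta]$, the operator $\mathcal B$ is a weakly singular Volterra operator of the second kind with leading coefficient $\gamma>0$. Thus $\chi_\varepsilon=\mathcal B\psi_\varepsilon$ for a continuous $\psi_\varepsilon$ vanishing near $0$. It follows that

$$\chi_\varepsilon-\mathcal B(\mathcal{AB})^+\mathcal A\chi_\varepsilon\in\mathcal{BN}.$$

The left side converges pointwise to $\chi$. A finite-dimensional space of functions is closed under pointwise convergence, so $\chi\in\mathcal{BN}$. ∎

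### 3.5 Solvability and the number of solutions

Recall that $\beta>2$ is not an integer, $\lambda\ne0$, $\gamma$ is a scale tending to zero, and (3.1) holds if $\beta<3$.

**Theorem 3.1.** Suppose that $c_1$ and $c_2$ exist and the problem is nonresonant. Then (0.1) has a regular solution for every admissible $f$. The regular solutions of the homogeneous problem form a space of dimension exactly

$$d_1+d_2 .$$

If $c_1=0$ and $c_2\in\{0,\infty\}$, each of them is $O(t^N)$ for every $N$, uniformly in $x$.

*Proof.* By Lemma 3.1, it is enough to study (3.3) in $X_0$ for small $\delta$.

Let $c_1=0$. By (3.2), $\gamma^{-a}g\in X_{-1/2}$. Lemma 3.3 gives the bounded solution $\chi=\mathcal B(\mathcal{AB})^+\gamma^{-a}g$, and Lemma 3.4 gives the dimension. If $c_2\in\{0,\infty\}$, the null space of $\mathcal{AB}$ has the same dimension in all the nested spaces $X_\sigma$. This proves the last assertion.

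Let $c_1>0$. Then $c_2=\infty$ and $d_2=0$. Multiply (3.3) by $\gamma$. The right side becomes bounded, and in $X_0$

$$\gamma\mathcal A=\gamma^{1-a}I^\rho-\kappa L_\gamma[zE]\equiv-\kappa L_\gamma[zE].$$

If $c_1=\infty$, the integral part of $L_\gamma[zE]$ has norm $O(\sup_{t\le\delta}\sqrt t/\gamma)$ by (1.2). So $\gamma\mathcal A\equiv-\kappa a$ has type $0$.

If $c_1<\infty$, continuity of dilations in $L^1$ gives $L_\gamma[zE]\equiv L_{c_1\sqrt t}[zE]$. The latter operator is a convolution in $\log t$ with an integrable kernel. We find its symbol by inserting (1.1) in the Laplace inversion integral and using Hankel's formula term by term:

$$L_{c_1\sqrt t}[zE]\,t^\nu=c_1\Gamma(1+a)\Gamma(\nu+1)\Phi(\nu)\,t^\nu .$$

Lemma 1.1 shows that $\gamma\mathcal A$ has type $d_1$. ∎

**Theorem 3.2.** Let $\gamma=o(\sqrt t)$, and let $b>0$ differ from all the numbers $\operatorname{Re}z_k(a)^2$. Consider the regular solutions of the homogeneous problem for which

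$$\sup_{x\ge0}|\partial_x^{n-1}u(x,t)|\le C\exp\Big(-b\int_t^T\frac{d\tau}{\gamma(\tau)^2}\Big).\tag{3.12}$$

They form a space of dimension $2\,\#\{k:\operatorname{Re}z_k(a)^2>b\}$. In particular, for such $b$, (3.12) is a uniqueness class if and only if $b>\operatorname{Re}z_k(a)^2$ for all $k$. Neither nonresonance nor the existence of $c_2$ is required.

*Proof.* By (3.4) and the properties of $W$, condition (3.12) is equivalent to $\chi\in X_{0,b}$. Apply Lemma 3.4 in situation (B). ∎

**Corollary 3.1.** Let $\gamma\sim ct^\omega$ with $\omega>1/2$. Suppose that either $\omega<m/(2a)$, or $n=3$ and $\operatorname{Re}\lambda\ge0$.

- If $n-1<\beta<n-a_1$, problem (0.1) has exactly one regular solution for every admissible $f$.
- If $n-a_k<\beta<n-a_{k+1}$, its regular solutions form an affine space of dimension $2k$.

*Proof.* If $\omega<m/(2a)$, then $c_2=\infty$. Otherwise $m=1$ and $\operatorname{Re}\kappa\le0$. The function $1-\kappa z$ then has no zeros in the closed sector. Also, the expansion of the beta integral

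$$\frac{\Gamma(\nu+\frac12)}{\Gamma(\nu+1)}=\frac1{\sqrt\pi}\sum_{j\ge0}\binom{2j}{j}\frac{4^{-j}}{\nu+j+\frac12}$$

shows that this ratio has positive real part for $\operatorname{Re}\nu\ge0$. In all cases the second scale gives no resonance and $d_2=0$. Apply Theorems 2.1 and 3.1. ∎

## 4 The limiting case of integer order

### 4.1 Formulation and reduction to an integral equation

For $c_1=0$, the number $d_1$ tends to infinity as $\beta\uparrow n$. We now treat $\beta=n\ge3$ directly, with $\gamma=ct^\omega$, $c>0$ and $\omega>1/2$.

Regular solutions are defined as before, and $\kappa=(-1)^n\lambda$. The function $u=-\lambda V\mu$ solves the homogeneous problem if

$$\mu-\kappa\gamma^{-m}L_\gamma[z^me^{-z}]\mu=0.\tag{4.1}$$

Let $k_*$ be the kernel (1.2) of $z^me^{-z}$. It is a finite linear combination of functions $\xi^{-j/2}e^{-1/(4\xi)}$ with $j\ge3$.

Put $s=-\int_t^\infty\gamma^{-2}d\tau$. Then $\gamma^2$ is a constant multiple of $|s|^{-\alpha}$, where $\alpha=2\omega/(2\omega-1)$. We work on $s\le s_0$ with $s_0$ sufficiently negative. Let $R=R(s)$ be the large root of

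$$e^RR^{-m}=|\kappa|\gamma^{-m}.$$

Then $R\asymp\log|s|$ and $0<-R'\le C/|s|$.

Let $\mathcal S$ be the class of symbols

$$h(s,q)=1+\int_0^\infty k(s,\xi)e^{-q\xi}d\xi,\qquad|k|+|s\,\partial_sk|\le R^Ce^{-\xi/C},$$

where $k$ is continuous and $C$ may depend on $h$. Put

$$\operatorname{Op}(h)\phi(s)=\phi(s)+\int_0^\infty k(s,\xi)\phi(s-\xi)\,d\xi .$$

A *remainder* is an integral operator of this form, without the identity term, whose kernel is bounded by $|s|^{-1}R^Ce^{-\xi/C}$. On bounded continuous functions its norm tends to zero as $s_0\to-\infty$.

Since $R(s-\xi)\le R(s)+C\xi$, a remainder stays a remainder when composed on either side with $\operatorname{Op}(h)$ or with another remainder. The bound on $\partial_sk$ and the mean value theorem give, for $h,\tilde h\in\mathcal S$,

$$\operatorname{Op}(h)\operatorname{Op}(\tilde h)=\operatorname{Op}(h\tilde h)+\text{remainder}.\tag{4.2}$$

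Let $\vartheta_j=\arg\kappa+2\pi j$, $j\in\mathbb Z$. Fix $Y>0$ different from all $|\vartheta_j|$, and put $U=R^2-Y^2$.

**Lemma 4.1.** The substitution $\mu=\phi(s)\exp(-\int_s^{s_0}U)$ transforms (4.1) into $K\phi=0$, where $K=\operatorname{Op}(A)+\text{remainder}$. Here $A\in\mathcal S$ is given by

$$A(s,q)=1-e^{i\vartheta_0-\Lambda},\qquad\Lambda=z-R-m\log(z/R),\qquad z=\sqrt{U+q}.$$

*Proof.* The kernel of $K$ is

$$-e^{i\vartheta_0}R^{-m}e^Rk_*(\xi^*)\Big(1+\frac\xi{|s|}\Big)^{-\alpha}\exp\Big(-\int_0^\xi U(s-\eta)d\eta\Big),$$

where $\xi^*=\int_0^\xi(1+\eta/|s|)^{-\alpha}d\eta$. The kernel corresponding to $A$ is $-e^{i\vartheta_0}R^{-m}e^Rk_*(\xi)e^{-U\xi}$.

For $\eta\ge1/(8R)$, use $\frac1{4\eta}+(U-1)\eta\ge\sqrt{U-1}\ge R-1$. For $\eta<1/(8R)$, use $R-\frac1{4\eta}\le-\frac1{8\eta}$. These inequalities give

$$e^R\big(|k_*(\eta)|+|k_*'(\eta)|\big)e^{-U\xi}\le R^Ce^{-\xi}\qquad(0<\eta\le\xi).\tag{4.3}$$

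In particular $A\in\mathcal S$. Furthermore,

$$0\le\xi-\xi^*\le\frac{C\xi^2}{|s|},\qquad0\le1-\Big(1+\frac\xi{|s|}\Big)^{-\alpha}\le\frac{C\xi}{|s|},$$

$$0\le\int_0^\xi\big(U(s-\eta)-U(s)\big)d\eta\le\frac{CR\xi^2}{|s|}.$$

Together with (4.3), these bounds show that $K-\operatorname{Op}(A)$ is a remainder. ∎

### 4.2 Factorization of the symbol

Choose $0<\varepsilon<1/2$ such that $|Y^2-\vartheta_j^2|\ge4\varepsilon$ for all $j$.

**Lemma 4.2.** For large $R$, the zeros of $A$ in $\operatorname{Re}q>-2\varepsilon$ are simple, with exactly one zero $q_j(R)$ for each $j$ such that $|\vartheta_j|<Y$. They satisfy

$$3\varepsilon<\operatorname{Re}q_j<Y^2+1,\qquad q_j=O(R),\qquad dq_j/dR=O(1).$$

Put $\Pi_j=(q-q_j)/(q+\bar q_j)$ and $h=A^{-1}\prod_j\Pi_j$. Then $\Pi_j$, $h$ and $1/h$ belong to $\mathcal S$.

*Proof.* Let $\operatorname{Re}q\ge-1$ and write $z=x+iy$. Then

$$x^2-R^2=y^2-Y^2+\operatorname{Re}q.\tag{4.4}$$

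It follows that $R-C/R\le x\le|z|\le R+2|x-R|+C/R$. Hence

$$\operatorname{Re}\Lambda=(x-R)\big(1+O(1/R)\big)+O(R^{-2}),\qquad|A|\le3 .$$

Suppose that $|A|<\varepsilon/(4R)$. Then $|\Lambda-i\vartheta_j|<\varepsilon/(3R)$ for some $j$, so $|x^2-R^2|\le2\varepsilon/3+o(1)$. By (4.4), $y$ is bounded. Therefore $y=\vartheta_j+O(1/R)$ and

$$|\operatorname{Re}q-(Y^2-\vartheta_j^2)|<\varepsilon .$$

Thus $|A|\ge\varepsilon/(4R)$ for $|\operatorname{Re}q|\le2\varepsilon$. Every zero to the right of this strip has $z-R=i\vartheta_j+o(1)$ with $|\vartheta_j|<Y$.

Conversely, for each such $j$, Rouché's theorem gives exactly one root $\zeta\to i\vartheta_j$ of

$$\zeta-m\log(1+\zeta/R)=i\vartheta_j,$$

and this root is simple. Taking real parts and differentiating give $\operatorname{Re}\zeta=O(R^{-2})$ and $d\zeta/dR=O(R^{-2})$. Then $q_j=Y^2+2R\zeta+\zeta^2$ has the stated properties.

The kernel of $\Pi_j$ is $-2(\operatorname{Re}q_j)e^{-\bar q_j\xi}$, so $\Pi_j\in\mathcal S$.

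The functions $h^{\pm1}$ are holomorphic in $\operatorname{Re}q>-2\varepsilon$ and tend to $1$ at infinity. On the line $\operatorname{Re}q=-\varepsilon$ we have $|\Pi_j|^{\pm1}\le C$ and $|A|^{\pm1}\le CR$.

On the same line, $A-1$ and $\partial_RA$ are $O(R^C(1+|q|)^{-2})$. For $|q|\le10R^2$ this follows from $|A|\le3$ and $\partial_R\Lambda=O(1)$. For larger $|q|$ it follows from $x\ge|z|/\sqrt2\ge2R$. Consequently

$$h^{\pm1}=1\mp\frac{2\sum_j\operatorname{Re}q_j}{q+1}+O\Big(\frac{R^C}{(1+|q|)^2}\Big),$$

and the $R$-derivative of the error obeys the same bound. Laplace inversion along this line gives $h^{\pm1}\in\mathcal S$. ∎

### 4.3 Solutions of the homogeneous problem

**Theorem 4.1.** Let $\beta=n\ge3$ be an integer, $\lambda\ne0$, and $\gamma=ct^\omega$ with $c>0$, $\omega>1/2$. Then the homogeneous problem (0.1) has infinitely many linearly independent regular solutions that satisfy (3.12) for every $b>0$.

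*Proof.* Define $D_j\phi=Z'-q_jZ$, where $Z$ is the bounded solution of $Z'+\bar q_jZ=\phi$. Explicitly,

$$D_j\phi(s)=\phi(s)-2\operatorname{Re}q_j(s)\int_0^\infty\exp\Big(-\int_0^\xi\bar q_j(s-\eta)d\eta\Big)\phi(s-\xi)\,d\xi .$$

By Lemma 4.2, $D_j-\operatorname{Op}(\Pi_j)$ is a remainder. Since $3\varepsilon<\operatorname{Re}q_j<Y^2+1$, the last step in the proof of Lemma 1.1 shows that $D_j$ has type $1$ on bounded continuous functions.

By (4.2) and Lemma 4.1,

$$K\operatorname{Op}(h)=\prod_jD_j+\text{remainder},\qquad\operatorname{Op}(1/h)\operatorname{Op}(h)=1+\text{remainder}.$$

The first operator has type $N_Y=\#\{j:|\vartheta_j|<Y\}$. The second relation shows that $\operatorname{Op}(h)$ is injective on bounded continuous functions. So $K\phi=0$ has $N_Y$ independent continuous solutions of size $O(R^C)$.

Since $U\to\infty$, the corresponding solutions $\mu$ of (4.1) are $O(e^{-b\Theta})$ for every $b$. They extend to $(0,T]$ by successive approximations.

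The kernel of (4.1) is smooth and vanishes to infinite order on the diagonal. Each of its $t$-derivatives is bounded by a power of $1/t$. Differentiating (4.1) therefore shows that every derivative of $\mu$ is also $O(e^{-b\Theta})$ for every $b$.

Hence $\mu=I^\rho\chi$ with $\chi=I^{n-\rho}\mu^{(n)}$. By (3.4), $u=-\lambda V\mu$ is regular and satisfies (3.12) for every $b$. Finally, $N_Y\to\infty$ as $Y\to\infty$. ∎

## CONCLUSION

Under the assumptions of Section 3.1, the following has been established:

- For non-integer $\beta>2$, if the limits $c_1,c_2$ exist and there is no resonance, the problem is solvable for all admissible sources. The load is weak exactly when $d_1=d_2=0$.
- Non-uniqueness has two sources. The length $\gamma$ contributes $d_1$ solutions, independently of $\lambda$. The length $\gamma^{(n-\beta)/(n-2)}$ contributes $d_2$ more.
- For $\gamma=o(\sqrt t)$, the number $d_1$ increases by two across each order $n-a_k$, and the zeros $z_k$ determine sharp exponential uniqueness classes.

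For integer $\beta\ge3$ and $\gamma=ct^\omega$, $\omega>1/2$, none of these classes restores uniqueness.

The dimension of the full null space at resonance, including the orders $\beta=n-a_k$ themselves, is not determined here.

## REFERENCES

1. Research report on boundary value problems for the heat equation with a fractional load, reporting period 01.10.2020–30.09.2021, 62 pp.
2. Nakhushev A.M. *Loaded Equations and Their Applications*. Moscow: Nauka, 2012 (in Russian).
3. Dzhenaliev M.T., Ramazanov M.I. *Loaded Equations as Perturbations of Differential Equations*. Almaty: Gylym, 2010 (in Russian).
4. Dzhenaliev M.T., Ramazanov M.I. On the boundary value problem for the spectrally loaded heat conduction operator. *Siberian Math. J.* 47 (2006), 433–451.
5. Amangaliyeva M.M., Akhmanova D.M., Dzhenaliev M.T., Ramazanov M.I. Boundary value problems for a spectrally loaded heat operator with load line approaching the time axis at zero or infinity. *Differential Equations* 47 (2011), 231–243.
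6. Ramazanov M.I., Kosmakova M.T., Kasymova L.Zh. On a problem of heat equation with fractional load. *Lobachevskii J. Math.* 41 (2020), 1873–1885.
7. Kosmakova M.T., Khamzeeva A.N. On the solvability of an integral equation associated with the fractional loaded heat conduction problem. *Itogi Nauki i Tekhniki. Sovrem. Mat. Pril. Temat. Obz.* 233 (2024), 27–36.
8. Pskhu A.V., Ramazanov M.I., Kosmakova M.T. Boundary value problem for a loaded fractional diffusion equation. *Turkish J. Math.* 47 (2023), 1585–1594.
9. Akhmanova D.M., Kosmakova M.T., Shaldykova B.A. On strongly loaded heat equations. *Bull. Karaganda Univ. Math. Ser.* (2019), no. 4.
10. Krein M.G. Integral equations on a half-line with kernel depending upon the difference of the arguments. *Uspekhi Mat. Nauk* 13:5 (1958), 3–120.
11. Gripenberg G., Londen S.-O., Staffans O. *Volterra Integral and Functional Equations*. Cambridge University Press, 1990.
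12. Kölbig K.S. On the zeros of the incomplete gamma function. *Math. Comp.* 26 (1972), 751–755.
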